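# Sharp Limits of Model-Free Row Selection with Matrix-Valued Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract**

The row statistic of Li and Dong (2020) for a $p\times q$ matrix normal predictor cannot detect an active row whose residual is uncorrelated with the response $Y$. We determine the cost of detecting such rows. Suppose that the link is a polynomial of fixed degree $d$ in the tested row and an arbitrary function of the other rows, and that the row carries at least a fraction $\psi$ of $E(Y^2)$. Suppose also that the standardized fourth moment of $Y$ is at most $K>3$, and that the eighth is at most a sufficiently large constant. With known covariances and $\psi\to0$, the minimax sample size for level $\alpha$ and power $1-\beta>\alpha$ is asymptotic to
$$\frac{(K-1)(z_\alpha+z_\beta)^2}{2^d\,d!\;q(q+2)\cdots(q+2d-2)}\left\{\frac{q}{\psi\sin^2(\pi/2d)}\right\}^{2d},$$
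whatever $p\ge2$ and $q\ge1$ are. The lower bound covers all tests, and its least favorable links are built from Butterworth polynomials. It is matched by tests that see the predictor only through the length of the residual row. For small $\psi$ and large $p$, selecting all such rows with no false inclusion takes a sample size of order $(q/\psi^2)^d\log p$. This order is attained with both covariances unknown when $p\le q(q/\psi^2)^d$.

**Keywords:** Butterworth polynomial; Conditional independence; Matrix normal distribution; Minimax power; Model-free variable selection

## 1 Introduction

When the predictor is a matrix, such as a multichannel recording over time, the scientific question often concerns whole rows or columns. A channel may act on the response through its energy or through its interaction with other channels. It can then be important and yet uncorrelated with the response. We ask how many observations are needed to find it.

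Li and Dong (2020) developed model-free row and column selection for matrix normal predictors, extending ideas of Cook (2004) and Yu et al. (2016). Their Proposition 2 shows that the response is independent of the residual of an inactive row, and their statistic measures the covariance between the two. Their consistency theorem has fixed dimensions and assumes that this covariance is nonzero for every active row. That assumption excludes all even links, including the inner product of two rows.

Existing optimality results do not say how far the assumption can be removed. Verzelen and Villers (2010) treated testing in Gaussian linear models, and Butucea et al. (2023) treated group selection in the Gaussian sequence model. Comminges and Dalalyan (2013) and Lundborg et al. (2024) obtained minimax results under smoothness in all the variables. For a known predictor distribution, Katsevich and Ramdas (2022) found the most powerful conditionally valid test against a point alternative, and Wang and Janson (2022) computed power in high-dimensional linear models.

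The closest work is Andoni et al. (2014), who learn sparse polynomials in polynomial time for each fixed degree. The idea of correlating the squared response with orthogonal polynomials of a predictor is theirs. Qualitative questions about independent polynomials of Gaussian variables go back to Kagan et al. (1973). We know of no earlier result giving the optimal exponent of the signal strength, the dependence on the row length, or the constant.

In this article we obtain all three when the link has degree at most $d$ in the tested row. The main tool is a sharp quantitative converse to Proposition 2 of Li and Dong (2020). It states that an active row must change the regression of $Y^2$ on the length of the residual row, and it identifies the smallest possible change. Some restriction on the link is necessary: if a sine and a cosine of the row are allowed, the minimax power equals the level at every sample size.

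Section 2 sets up the problem. Section 3 gives the exact minimax power for one row, and Section 4 treats the selection of rows. Section 5 discusses the scope of the results. All proofs are in the Appendix.

## 2 The General Framework

We observe $n$ independent copies $(X^{(i)},Y^{(i)})$ of $(X,Y)$, where
$$Y=g(X)+\varepsilon,\qquad X\sim N_{p,q}(0_{p\times q},U,V).\tag{1}$$
Here $p\ge2$, the matrices $U$ and $V$ are positive definite, and $0<E(Y^2)<\infty$. The error $\varepsilon$ is independent of $X$, has mean zero, and may vanish.

Write $X_{j,\cdot}$ for row $j$ and $X_{-j,\cdot}$ for the other rows. The row hypothesis is $H^{\rm row}_{0,\{j\}}:Y\perp\!\!\!\perp X\mid X_{-j,\cdot}$. We measure departure from it by
$$\psi_j=E\big[\mathrm{Var}\{g(X)\mid X_{-j,\cdot}\}\big]\big/E(Y^2)\in[0,1].$$
For a centered response, $\psi_j$ is the loss in population $R^2$ from dropping row $j$. The hypothesis holds exactly when $\psi_j=0$, so the active row set is $\mathcal A=\{j:\psi_j>0\}$.

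Let $R_{j|-j}=X_{j,\cdot}-U_{j,-j}U_{-j,-j}^{-1}X_{-j,\cdot}$ and $U_{j,j|-j}=U_{j,j}-U_{j,-j}U_{-j,-j}^{-1}U_{-j,j}$. Define
$$r=U_{j,j|-j}^{-1/2}V^{-1/2}R_{j|-j}^{\mathrm T},\qquad t=\|r\|^2 .$$
Then $r\sim N(0,I_q)$ is independent of $(X_{-j,\cdot},\varepsilon)$, and $t\sim\chi^2_q$. The population statistic of Li and Dong (2020) is $\delta_j^{\rm row}=\|E(rY)\|^2$. It equals $\psi_jE(Y^2)$ for linear links and vanishes for even links.

We say that $g$ has *degree at most $d$ in row $j$* if it is a polynomial of degree at most $d$ in $X_{j,\cdot}$ whose coefficients are arbitrary measurable functions of $X_{-j,\cdot}$. The case $d=1$ is the varying coefficient model. Fix $d\ge1$, $K>3$ and $K'\ge6K^3$, and consider the moment conditions
$$E(Y^4)\le K\{E(Y^2)\}^2,\qquad E(Y^8)\le K'\{E(Y^2)\}^4.\tag{2}$$
For given $U$, $V$ and $j$, let $\mathcal G_d(\psi)$ be the class of models (1) that satisfy (2), have degree at most $d$ in row $j$, and have $\psi_j\ge\psi$.

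Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $d,K,K'$ and may change between occurrences. We write $\Phi$ for the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$.

## 3 Limits for Testing an Individual Row

Section 3.1 develops the population inequality. Section 3.2 turns it into a test, and Section 3.3 shows that the test cannot be improved. The matrices $U$ and $V$ are known throughout this section.

### 3.1 Population Level Development

Let $\ell_k$ be the monic orthogonal polynomial of degree $k$ for the $\chi^2_q$ distribution, which is a rescaled Laguerre polynomial. Its squared norm is
$$h_k=2^kk!\,q(q+2)\cdots(q+2k-2).$$
Put $L_k=h_k^{-1/2}\ell_k$ and $s_d=\sin\{\pi/(2d)\}$. Define
$$\theta_k=\frac{E\{Y^2L_k(t)\}}{E(Y^2)},\qquad \eta(\psi)=h_d^{1/2}\left(\frac{s_d^2\psi}{q}\right)^d.$$
Under $H^{\rm row}_{0,\{j\}}$ we have $\theta_k=0$ for all $k\ge1$. The quantity $\eta(\psi)$ is of order $(\psi/\sqrt q)^d$, uniformly in $q$.

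**Theorem 1.** *Suppose that model (1) holds and that $g$ has degree at most $d$ in row $j$.*

1. *For every $\kappa\in(0,1/2]$ there is $c>0$, depending only on $d$ and $\kappa$, such that for $0<\psi\le\min(\psi_j,c)$,*
$$\theta_d\ge(1-\kappa)\eta(\psi)\qquad\text{or}\qquad|\theta_k|\ge c(\psi/\sqrt q)^k\ \text{ for some }1\le k<d.$$
2. *There is $c>0$, depending only on $d$, such that $\max_{1\le k\le d}|\theta_k|\ge c(\psi_j/\sqrt q)^d$.*

Thus $d$ scalar moments detect every active row of degree at most $d$. For small $\psi$, the second alternative in part 1 gives a much larger signal than the first. The next result shows that the first cannot be improved.

**Proposition 1.** *For $0<\psi\le c$ there is a polynomial map $a:\mathbb R^q\to\mathbb R^{q+1}$ of degree at most $d$ such that*
$$\|a(r)\|^2=1+\eta(\psi)L_d(t)\ge\tfrac12,\qquad \mathrm{tr}\,\mathrm{Cov}\{a(r)\}\ge\{1-o(1)\}\psi,$$
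*where $o(1)\to0$ as $\psi\to0$, uniformly in $q$.*

The vector $a(r)$ turns as $r$ varies, but its length is nearly constant. Suppose that $Y=a(r)^{\mathrm T}W$, where $W$ is a spherically distributed function of the other rows that the data cannot reveal. Then the turning makes row $j$ important, while only the length affects what is observed.

### 3.2 Resampling Test for an Individual Row

Fix $\alpha\in(0,1)$ and $\alpha_0\in(0,\alpha/d)$, and put $\alpha_1=\alpha-(d-1)\alpha_0$. The following row length (RL) test is a conditional randomization test in the sense of Candès et al. (2018).

RL.1 For $k=1,\dots,d$, compute $S_k=n^{-1/2}\sum_i\{(Y^{(i)})^2-\overline{Y^2}\}L_k(t^{(i)})$, where $\overline{Y^2}$ is the sample mean of the squared responses.

RL.2 Define $S_k^*$ by keeping the responses and replacing the $t^{(i)}$ with independent $\chi_q^2$ variables.

RL.3 Reject if $S_d$ exceeds the conditional $1-\alpha_1$ quantile of $S_d^*$. Also reject if, for some $k<d$, $|S_k|$ exceeds the conditional $1-\alpha_0$ quantile of $|S_k^*|$.

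Under the null hypothesis the $t^{(i)}$ are independent of the responses. Hence the test has level $\alpha$ for every $n$ and every link, without condition (2).

### 3.3 Exact Minimax Power

Define the minimax power
$$\pi_n(\psi)=\sup_\phi\ \inf_{P\in\mathcal G_d(\psi)}E_P(\phi),$$
where $\phi$ ranges over all tests based on the full sample that have level $\alpha$ under $H^{\rm row}_{0,\{j\}}$.

**Theorem 2.** *Fix $d,K,K',\alpha$. Let $p\ge2$, $q\ge1$ and the known matrices $U,V$ depend arbitrarily on $n$. If $\psi_n\to0$ and $\{n/(K-1)\}^{1/2}\eta(\psi_n)\to v\in(0,\infty)$, then*
$$\pi_n(\psi_n)\to\Phi(v-z_\alpha).$$
*The minimum power of the RL test over $\mathcal G_d(\psi_n)$ is at least $\Phi(v-z_{\alpha_1})-o(1)$. The limit of $\pi_n(\psi_n)$ is unchanged if the level is required only when $Y$ is independent of $X$ and satisfies (2), and the alternatives are restricted to have $\varepsilon=0$ and at most two active rows.*

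Since $\pi_n$ is nondecreasing in $n$, taking $v=z_\alpha+z_\beta$ gives the sample size in the abstract. Apart from the factor $(K-1)(z_\alpha+z_\beta)^2$, it is
$$\frac{q}{2\psi^2}\quad(d=1),\qquad\frac{2q^3}{(q+2)\psi^4}\quad(d=2).$$
In the worst case, nothing is gained asymptotically from the direction of the residual row or from fitting $Y$ on the other rows.

The same construction shows that smoothness in the tested row cannot replace bounded degree.

**Proposition 2.** *Let $\tau>0$ and $0<\psi<1-e^{-\tau^2}$. Consider the models (1) that satisfy (2), have $\psi_j\ge\psi$, and have links*
$$g(X)=g_1(X_{-j,\cdot})\cos(\tau r_1)+g_2(X_{-j,\cdot})\sin(\tau r_1)$$
*with measurable $g_1,g_2$. For every $n$, the infimum of the power of any level $\alpha$ test over these models is at most $\alpha$.*

### 3.4 Column Hypotheses

The transpose $X^{\mathrm T}$ has distribution $N_{q,p}(0_{q\times p},V,U)$. All results in this article therefore hold for columns when $q\ge2$, with $p$ and $q$ exchanged and $U$ and $V$ exchanged.

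## 4 Limits for Recovering the Active Rows

Fix $\psi\in(0,1]$. Let $\mathcal S$ be the set of rows $j$ such that $\psi_j\ge\psi$ and $g$ has degree at most $d$ in row $j$. If $g$ is a polynomial in $X$ of total degree at most $d+1$, let $\mathcal S$ instead contain every row with $\psi_j\ge\psi$. A selector $\hat{\mathcal A}$ succeeds if
$$\mathcal S\subseteq\hat{\mathcal A}\subseteq\mathcal A.\tag{3}$$
This is exact recovery when every active row belongs to $\mathcal S$.

**Theorem 3.** *Suppose that model (1) and the eighth moment bound in (2) hold. There is a selector, depending on $d,K',\psi$ but not on $U,V,g$, that satisfies (3) with probability at least $1-1/p$ whenever*
$$n\ge C\{(q/\psi^2)^d+p/q\}\log p.$$
*If $U$ is known, the term $p/q$ can be dropped.*

No sparsity or eigenvalue condition is placed on $U$ or $V$, and the number of active rows is unrestricted.

**Theorem 4.** *Suppose that $\psi\le c$, $p\ge C$ and $n\le c(q/\psi^2)^d\log p$. Let $U=I_p$ and $V=I_q$ be known, and let $\varepsilon\sim N(0,1)$. For every selector there is a link under which (3) has probability less than $3/4$. Moreover:*

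1. *The link can be chosen to have at most two active rows and to satisfy (2).*
2. *If $pq\ge2n^2$, it can instead be chosen to be a polynomial of total degree at most $d+1$.*

For $\psi\le c$ and $p\ge C$, the optimal order is therefore $(q/\psi^2)^d\log p$ if $U$ is known or $p\le q(q/\psi^2)^d$.

Part 2 shows that the difficulty does not depend on irregular coefficient functions. Polynomial links of total degree at most $D\ge2$ with normal errors satisfy the eighth moment bound with a constant depending on $D$. For these links, with $U$ known, $\psi\le c$ and $pq\ge C(q/\psi^2)^{2D-2}\log^2p$, the optimal sample size is of order
$$(q/\psi^2)^{D-1}\log p.$$
In the vector case $q=1$, this order is $\psi^{-(2D-2)}\log p$.

## 5 Concluding Remarks

The nonzero covariance assumption of Li and Dong (2020) can be removed for all links of bounded degree in the tested row. Each additional degree multiplies the minimax sample size by a factor of order $q/\psi^2$, and Theorem 2 gives the exact constant.

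Three questions remain open. First, our exact constant requires known covariances, while Theorem 3 gives only the order and does not assert that its term $p/q$ is optimal. Second, the lower bound for links that are polynomial in all entries requires many rows, and we have not determined the rate for smaller $p$. Third, Theorem 4 concerns criterion (3), which allows active rows outside $\mathcal S$. Exact recovery may be easier when all active rows are known to lie in $\mathcal S$.

## Appendix: Proofs

We use two standard facts repeatedly.

First, a polynomial $f$ of degree $l$ in Gaussian variables satisfies $\|f\|_b\le(b-1)^{l/2}\|f\|_2$ for $b\ge2$. This is hypercontractivity (Janson, 1997, Chapter 5). In particular, every moment of $L_k(t)$ is bounded uniformly in $q$.

Second, $q^k\le h_k\le Cq^k$ for $k\le d+1$, and the zeros of $\ell_k$ lie in $(0,10kq]$. Indeed, the zeros are positive and are the eigenvalues of the Laguerre recurrence matrix (Szegő, 1975). This tridiagonal matrix has diagonal entries $q+4i$, $0\le i<k$, and off-diagonal entries $\{2i(q+2i-2)\}^{1/2}$, $1\le i<k$. Its row sums are at most $2q+8k$.

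Let
$$F(x)=\prod_{k=1}^d\big(1-x\,e^{-\mathrm i\pi(2k-1)/(2d)}\big).$$
Up to a rotation of the argument, this is the polynomial of Butterworth (1930). Its zeros lie in the open upper half-plane, and
$$|F(x)|^2=1+x^{2d}\quad(x\in\mathbb R),\qquad F'(0)=\mathrm i\sum_{k=1}^d\sin\frac{(2k-1)\pi}{2d}=\frac{\mathrm i}{s_d}.$$
The next lemma is the half-plane form of an inequality of Bernstein (1930).

**Lemma 1.** *If $f$ is a polynomial of degree at most $d$ and $|f|\le|F|$ on $\mathbb R$, then $|f^{(k)}(0)|\le|F^{(k)}(0)|$ for $k\le d$.*

*Proof.* By the maximum principle, $|f/F|\le1$ on the closed lower half-plane, including infinity. For $|\lambda|>1$, the polynomial $f-\lambda F$ therefore has degree $d$ and no zero in that half-plane. By the Gauss–Lucas theorem, neither $f^{(k)}-\lambda F^{(k)}$ nor $F^{(k)}$ vanishes at $0$. Hence $f^{(k)}(0)/F^{(k)}(0)\ne\lambda$ for every $|\lambda|>1$. ∎

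### Proof of Theorem 1

Assume $E(Y^2)=1$, and put $\zeta=(X_{-j,\cdot},\varepsilon)$. Write $Y=\sum_{k=0}^dy_k(r,\zeta)$, where $y_k$ is homogeneous of degree $k$ in $r$. The coefficients are square integrable, because all norms on a finite-dimensional space of polynomials are equivalent.

Let $\omega=r/\|r\|$ and $\xi_k=y_k(\omega,\zeta)$. Then $Y=\sum_kt^{k/2}\xi_k$, and $t$ is independent of $(\xi_0,\dots,\xi_d)$. Since $\omega$ and $-\omega$ have the same distribution,
$$\Big\|\sum_{k=0}^dx^k\xi_k\Big\|_2^2=m(x^2)\qquad(x\in\mathbb R)$$
for a polynomial $m$ of degree at most $d$. We have $m(t)=E(Y^2\mid t)$, so $m=1+\sum_{k=1}^d\theta_kL_k$. Comparing leading coefficients gives
$$\theta_dh_d^{-1/2}=\|\xi_d\|_2^2\ge0.\tag{4}$$

Suppose that both alternatives in part 1 fail for a constant $c\le1$. In the rest of this proof, $C$ depends only on $d$. Put $T=q/\{(1-\kappa)^{1/d}s_d^2\psi\}$. Then
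$$0\le\theta_dh_d^{-1/2}T^d\le1,\qquad|\theta_k|h_k^{-1/2}T^k\le Cc\quad(k<d).$$
For $k\le d$, the zeros of $\ell_k$ lie in $(0,10dcT]$. Hence $|\ell_k(Tx^2)|\le T^k\{x^{2k}+(10dc)^k\}$, and so
$$m(Tx^2)\le(1+Cc)(1+x^{2d})\qquad(x\in\mathbb R).$$
For any $\nu\in L^2$ of unit norm, Lemma 1 applies to the polynomial $(1+Cc)^{-1/2}\sum_kT^{k/2}x^kE(\xi_k\nu)$. Taking the supremum over $\nu$ gives
$$T^{1/2}\|\xi_1\|_2\le(1+Cc)^{1/2}/s_d,\qquad T^{k/2}\|\xi_k\|_2\le C.$$
Now $\xi_0$ is a function of $\zeta$, $E(t^k)\le Cq^k$, and $q/T\le c$. Therefore
$$\psi_j^{1/2}=\|Y-E(Y\mid\zeta)\|_2\le\|Y-\xi_0\|_2\le\sum_{k=1}^d\{E(t^k)\}^{1/2}\|\xi_k\|_2\le(1+C\sqrt c)\frac{(q/T)^{1/2}}{s_d}.$$
Thus $\psi_j\le(1+C\sqrt c)^2(1-\kappa)^{1/d}\psi$. For small $c$ this is less than $\psi$, a contradiction.

Part 2 follows from part 1 with $\kappa=1/2$ and $\psi=c\psi_j$. ∎

### Proof of Proposition 1

Put $T=q/(s_d^2\psi)$, and let $x_1,\dots,x_d$ be the zeros of $\ell_d$. Define
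$$P(x)=1+\eta(\psi)L_d(Tx^2)=1+\prod_{k=1}^d(x^2-x_k/T).$$
Since $0<x_k/T\le10d\psi$, we have $P\ge1-(10d\psi)^d\ge1/2$ on $\mathbb R$ for small $\psi$. Moreover, the coefficients of $P$ tend to those of $1+x^{2d}$ as $\psi\to0$, uniformly in $q$.

Let $w_1,\dots,w_d$ be the zeros of $P$ in the upper half-plane, and set
$$F_\psi(x)=P(0)^{1/2}\prod_{k=1}^d(1-x/w_k).$$
Then $|F_\psi|^2=P$ on $\mathbb R$. By continuity of zeros, the coefficients of $F_\psi$ tend to those of $F$, uniformly in $q$.

The zeros $w_k$ are permuted by $w\mapsto-\bar w$. Hence $F_\psi(x)=A(x^2)+\mathrm ixB(x^2)$ for real polynomials $A$ and $B$, and $B(0)\to1/s_d$. Define
$$a(r)=\big(A(t/T),\ T^{-1/2}B(t/T)\,r^{\mathrm T}\big)^{\mathrm T}.$$
This map has degree at most $d$, and $\|a(r)\|^2=P(\sqrt{t/T})$. Its last $q$ coordinates have mean zero. Their total variance is
$$E\{(t/T)B(t/T)^2\}=B(0)^2q/T+O(\psi^2)=\{1+o(1)\}\psi.\qquad∎$$

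### Proof of Theorem 2 and Proposition 2

*Step 1: two auxiliary distributions.* Fix $\kappa>0$ and $K_0\in(3,K)$, and put $\gamma=1/(K_0-1)<1/2$. Let
$$W=\{B_0/(2\gamma)\}^{1/2}G,$$
where $B_0\sim\mathrm{Beta}(\gamma,1/2-\gamma)$, $G\sim N(0,I_{q+1})$ and $X$ are independent. Then $W$ is spherically distributed, and $W_1^2$ has the gamma distribution with shape and rate $\gamma$. Consequently,
$$E(WW^{\mathrm T})=I,\qquad E(W_1^4)=K_0,\qquad E(W_1^8)=K_0(2K_0-1)(3K_0-2)<K'.$$

Take $a$ from Proposition 1 with $(1+\kappa)\psi_n$ in place of $\psi$. Let $Q_0$ be the distribution of $(X,W_1)$, and let $Q_1$ be that of $(X,a(r)^{\mathrm T}W)$. The distribution $Q_0$ is a null model satisfying (2), with $g=0$. Under $Q_1$, the response given $X$ is distributed as $\|a(r)\|W_1$.

*Step 2: $Q_1^{\otimes n}$ is a limit of mixtures of alternatives.* We hide $W$ in another row, in the spirit of Shah and Peters (2020). Fix $j'\ne j$. Divide the real line into $N$ intervals of equal probability for $X_{j',1}$, and let $\iota(X)$ be the label of the interval containing $X_{j',1}$. Draw independent copies $W^{[1]},\dots,W^{[N]}$ of $W$, and consider the model
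$$Y=a(r)^{\mathrm T}W^{[\iota(X)]}.$$
For each draw, this model has no noise, at most two active rows, and degree at most $d$ in row $j$.

Fix $n$ and let $N\to\infty$. By the law of large numbers, the moments of this model satisfy, almost surely,
$$E(Y^l)\to E\{\|a(r)\|^l\}E(W_1^l)\quad(l=2,4,8),\qquad\psi_j\to\mathrm{tr}\,\mathrm{Cov}\{a(r)\}.$$
Here $E\|a(r)\|^2=1$, and the fourth and eighth moments of $\|a(r)\|$ tend to $1$ as $n\to\infty$. So for each large $n$, the model belongs to $\mathcal G_d(\psi_n)$ with probability tending to one as $N\to\infty$.

When the $n$ observed labels are distinct, the corresponding vectors $W^{[\iota]}$ are independent copies of $W$. The mixture distribution of the sample is thus within total variation $n^2/N$ of $Q_1^{\otimes n}$. For large $n$, every test therefore satisfies
$$\inf_{P\in\mathcal G_d(\psi_n)}E_P(\phi)\le E_{Q_1}(\phi).\tag{5}$$

For Proposition 2, repeat Steps 1 and 2 with $a(r)=(\cos\tau r_1,\sin\tau r_1,0,\dots,0)^{\mathrm T}$. Now $\|a(r)\|=1$ and $\mathrm{tr}\,\mathrm{Cov}\{a(r)\}=1-e^{-\tau^2}$. The argument applies for every $n$, and $Q_1=Q_0$. This proves the proposition.

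*Step 3: the likelihood ratio.* Put $\rho=\eta\{(1+\kappa)\psi_n\}L_d(t)\ge-1/2$. The gamma density gives
$$\log\frac{dQ_1}{dQ_0}=\gamma\Big\{\frac{Y^2\rho}{1+\rho}-\log(1+\rho)\Big\}=\gamma(Y^2-1)\frac{\rho}{1+\rho}-\frac{\gamma\rho^2}{2}+O(|\rho|^3).$$
Under $Q_0$, the variable $Y^2-1$ is independent of $\rho$ and has mean zero and variance $1/\gamma$. Also $E|\rho|^l=O(n^{-l/2})$ for each fixed $l$. By Lyapunov's theorem and Chebyshev's inequality, the log likelihood ratio of the sample converges under $Q_0$ to $N(-v_0^2/2,v_0^2)$, where
$$v_0^2=\lim n\gamma E(\rho^2)=(1+\kappa)^{2d}\,\frac{K-1}{K_0-1}\,v^2.$$
The Neyman–Pearson lemma and Le Cam's third lemma (van der Vaart, 1998, Chapter 6) give $\limsup E_{Q_1}(\phi)\le\Phi(v_0-z_\alpha)$ whenever $E_{Q_0}(\phi)\le\alpha$. Combine this with (5), and let $\kappa\downarrow0$ and $K_0\uparrow K$. We obtain
$$\limsup\pi_n(\psi_n)\le\Phi(v-z_\alpha).$$
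The same bound holds for the restricted problem in the last sentence of the theorem.

*Step 4: power of the RL test.* Take any sequence of models in $\mathcal G_d(\psi_n)$, scaled so that $E(Y^2)=1$. It suffices to consider subsequences along which
$$\mathrm{Var}(Y^2)\to\sigma^2\in[0,K-1],\qquad\sqrt n\,\theta_k\to\tau_k\in[-\infty,\infty]\quad(k\le d).$$
By (4), $\tau_d\ge0$.

Given the responses, $S_k^*$ is a sum of independent centered terms. By (2), their total variance tends to $\sigma^2$ in probability, and the sum of their fourth moments is $O_P(1/n)$. The critical values in RL.3 therefore converge in probability to $\sigma z_{\alpha_1}$ and $\sigma z_{\alpha_0/2}$. This includes the case $\sigma=0$.

Next,
$$S_k=n^{-1/2}\sum_i\{(Y^{(i)})^2-1\}L_k(t^{(i)})+O_P(n^{-1/2}).\tag{6}$$
The summands have mean $\theta_k$. Their third absolute moments are bounded, by (2) and Hölder's inequality. If some $\tau_k$ is infinite, the power thus tends to one.

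Otherwise, $\theta_k=O(n^{-1/2})=O\{(\psi_n/\sqrt q)^d\}$ for all $k\le d$. The second alternative in part 1 of Theorem 1 then eventually fails for every $\kappa$. Hence
$$\tau_d\ge v(K-1)^{1/2}\ge v\sigma,\qquad\tau_d>0.$$
Part 2 of Theorem 1 also gives $\psi_j=O(\psi_n)\to0$.

Put $Y_0=E(Y\mid\zeta)$. Then $Y-Y_0$ tends to zero in $L^2$ and is bounded in $L^8$, so it tends to zero in $L^6$. It follows that $Y^2-Y_0^2\to0$ in $L^3$ and $(Y^2-Y_0^2)L_d(t)\to0$ in $L^2$. Since $Y_0$ is independent of $t$, the variance of $(Y^2-1)L_d(t)$ tends to $\sigma^2$.

By (6), $S_d$ converges in distribution to $N(\tau_d,\sigma^2)$. The lower limit of the power is at least $\Phi(v-z_{\alpha_1})$. Letting $\alpha_0\downarrow0$ gives $\liminf\pi_n(\psi_n)\ge\Phi(v-z_\alpha)$. ∎

### Proof of Theorem 3

Put $\lambda=(\psi^2/q)^d$. Let $m\ge C_1(1/\lambda+p/q)$ with $C_1$ large, and note that $m\ge C_1q$. For each row $j$ we construct a test that uses a bounded number of batches of size $m$. It errs with probability at most $1/4$ when $j\notin\mathcal A$ or $j\in\mathcal S$. By Hoeffding's inequality, a majority vote over $\lceil16\log p\rceil$ independent repetitions errs with probability at most $p^{-2}$. A union bound over the rows then proves the theorem.

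The test will be invariant to the scale of $Y$, so assume $E(Y^2)=1$.

Let $x,x'$ be independent standard normal vectors, let $\mathbb A$ be a real tensor of order $l$, and put $\Pi=\langle\mathbb A,(x+\mathrm ix')^{\otimes l}\rangle$. We use two standard facts about Wick products (Janson, 1997, Chapter 3). The first is
$$E|\Pi|^2\le2^ll!\,\|\mathbb A\|^2,\tag{7}$$
where tensors carry the Euclidean norm. The second is that $E(\Pi\mid x)$ has top-degree part $\langle\mathbb A,x^{\otimes l}\rangle$ and is orthogonal to all polynomials of degree less than $l$.

*Step 1: the targets.* Let $w=r+\mathrm ir'$, where $r'\sim N(0,I_q)$ is independent of $(X,Y)$. Define the real tensors
$$M_{e,k,u}=E\{Y^e(w^{\mathrm T}w)^kw^{\otimes u}\}.$$
We use the triples $(2,k,0)$ with $1\le k\le d$ and the triples $(1,k,u)$ with $2k+u=d+1$. All these tensors vanish if $j\notin\mathcal A$. We claim that if $j\in\mathcal S$, then some triple satisfies
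$$\|M_{e,k,u}\|^2\ge c_0\,q^{k+u/2}\lambda,\tag{8}$$
where $c_0>0$ depends only on $d$.

By rotational symmetry and the second Wick fact, $E\{(w^{\mathrm T}w)^k\mid r\}=\ell_k(t)$. Hence $M_{2,k,0}=h_k^{1/2}\theta_k$. If $g$ has degree at most $d$ in row $j$, part 2 of Theorem 1 gives (8).

Suppose instead that $g$ has total degree at most $D=d+1$. Apply part 1 of Theorem 1 with degree $D$, with $\kappa=1/2$, and with $c\psi$ in place of $\psi$. Its second alternative again gives (8). Under its first alternative, (4) gives
$$E(y_D^2)=E(t^D)\|\xi_D\|_2^2\ge c\psi^D.$$
Because the total degree is at most $D$, we have $y_D=\langle\mathbb S,r^{\otimes D}\rangle$ for a nonrandom symmetric tensor $\mathbb S$. The tensor $M_{1,k,D-2k}$ is $D!$ times the $k$-fold trace of $\mathbb S$. By the Gaussian pairing formula, $E(y_D^2)$ is a linear combination of the squared norms of these traces, with coefficients depending only on $D$. So for some $k$,
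$$\|M_{1,k,D-2k}\|^2\ge c\psi^D\ge cq^{D/2}\lambda,$$
where the last step uses $D/2\le d$. This proves (8).

*Step 2: unbiased covariance estimates.* Rescale $U$ and $V$ so that $U_{1,1}=1$, and put $\sigma^2=U_{j,j|-j}$. From one batch, form
$$\hat\Omega=(m-q-1)\Big\{\sum_i(X^{(i)}_{1,\cdot})^{\mathrm T}X^{(i)}_{1,\cdot}\Big\}^{-1},\qquad\tilde\Omega=V^{1/2}\hat\Omega V^{1/2}.$$
The inverse Wishart moment formulas (Gupta and Nagar, 2000, Chapter 3) give $E(\tilde\Omega)=I_q$. For symmetric $H$ they also give
$$\mathrm{Var}\{\mathrm{tr}(H\tilde\Omega)\}=\frac{2(\mathrm{tr}H)^2+2(m-q-1)\|H\|^2}{(m-q)(m-q-3)}\le\frac{8\|H\|^2}{m}.$$

Reserve one such estimate $\hat\Omega_0$. On another batch, let $\hat b$ minimize $\sum_ib^{\mathrm T}X^{(i)}\hat\Omega_0(X^{(i)})^{\mathrm T}b$ subject to $b_j=1$. Let $\tilde X$ be the standard normal matrix with first row $r^{\mathrm T}$ and remaining rows $Z=U_{-j,-j}^{-1/2}X_{-j,\cdot}V^{-1/2}$. Then $\hat b^{\mathrm T}X=\sigma\tilde b^{\mathrm T}\tilde XV^{1/2}$, where
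$$\tilde b=\binom{1}{-\Delta},\qquad\Delta=\Big(\sum_iZ_i\tilde\Omega_0Z_i^{\mathrm T}\Big)^{-1}\sum_iZ_i\tilde\Omega_0r^{(i)}.$$

The singular values of an $n_1\times n_2$ standard normal matrix, $n_1\ge n_2$, lie within $\sqrt{n_2}+x$ of $\sqrt{n_1}$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001). So with probability at least $0.99$,
$$I/2\preceq\tilde\Omega_0\preceq2I,\qquad\sum_iZ_iZ_i^{\mathrm T}\succeq(mq/2)I$$
in every batch used for a copy of $\hat b$. Condition on $\hat\Omega_0$ and on these $Z_i$, within this event. The copies of $\Delta$ are then independent and centered, with covariance at most $8I/(mq)$.

If $U$ is known, use the true regression vector instead. Then $\Delta=0$, and the condition $m\ge C_1p/q$ is not needed.

*Step 3: estimating the targets.* Pair two new batches to form $X_{\mathbb C}^{(i)}=X^{(i)}+\mathrm iX'^{(i)}$. Define
$$\hat M=\frac1m\sum_i(Y^{(i)})^e\,\mathrm{Re}\Big[\prod_{l=1}^k\big\{\hat b_{2l-1}^{\mathrm T}X_{\mathbb C}^{(i)}\hat\Omega_l(X_{\mathbb C}^{(i)})^{\mathrm T}\hat b_{2l}\big\}\bigotimes_{l=1}^u\big\{\hat\Omega_0^{1/2}(X_{\mathbb C}^{(i)})^{\mathrm T}\hat b_{2k+l}\big\}\Big].$$
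Each $\hat b_l$ and $\hat\Omega_l$ comes from its own batch. Define $\tilde M$ by $\hat M=\sigma^{2k+u}(\hat\Omega_0^{1/2}V^{1/2})^{\otimes u}\tilde M$.

For a unit tensor $\nu$, the variable $\langle\nu,\tilde M\rangle$ is an average of $m$ terms $Y^e\,\mathrm{Re}\,\Pi$, with $x=\mathrm{vec}(\tilde X)$. Up to the order of its indices, the coefficient tensor is
$$\mathbb A=\nu\otimes\tilde b_1\otimes\cdots\otimes\tilde b_{2k+u}\otimes\tilde\Omega_1\otimes\cdots\otimes\tilde\Omega_k.$$
The factors are independent and unbiased, so $E(\tilde M)=M:=M_{e,k,u}$.

Suppose that independent vectors have means $\mu_l$ and covariances at most $\lambda_lI$. Expanding the second moment shows that their tensor product has covariance at most $\{\prod_l(\|\mu_l\|^2+\lambda_l)-\prod_l\|\mu_l\|^2\}I$. Hence
$$\mathrm{Cov}(\mathbb A)\preceq\Big\{\Big(1+\frac8{mq}\Big)^{2k+u}\Big(q+\frac8m\Big)^k-q^k\Big\}I\preceq\frac{Cq^k}{m}I.$$
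Also $E\|\tilde b_l\|^2\le2$ and $E\|\tilde\Omega_l\|^2\le2q$, so $E\|\mathbb A\|^2\le Cq^k$.

By (7), the conditional mean of $\langle\nu,\tilde M\rangle$ given $\mathbb A$ is a linear functional of $\mathbb A$ with norm at most $C$. By (7), hypercontractivity and the eighth moment bound, its conditional variance is at most
$$m^{-1}\|Y^e\|_4^2\|\Pi\|_4^2\le C\|\mathbb A\|^2/m.$$
Therefore $\mathrm{Cov}(\tilde M)\preceq(Cq^k/m)I$.

*Step 4: the test.* Compute a second estimate $\hat M'$ from new batches, with the same $\hat\Omega_0$. The variable
$$\sigma^{-2(2k+u)}\langle\hat M,\hat M'\rangle=\langle\tilde M,\tilde\Omega_0^{\otimes u}\tilde M'\rangle$$
has mean between $2^{-u}\|M\|^2$ and $2^u\|M\|^2$. Its variance is at most
$$C\Big(\frac{q^k\|M\|^2}{m}+\frac{q^{2k+u}}{m^2}\Big)\le\frac{C}{C_1}\big(\|M\|^2+q^{k+u/2}\lambda\big)^2.\tag{9}$$

On a final batch, let $\hat\sigma^2$ be the average of $\hat b^{\mathrm T}X\hat\Omega_0X^{\mathrm T}\hat b/q$, and let $\hat\mu$ be the average of $Y^2$. Given $\hat b$, the mean of $\hat\sigma^2$ is $\sigma^2\|\tilde b\|^2\mathrm{tr}(\tilde\Omega_0)/q$, and its relative variance is at most $2/m$. Markov's and Chebyshev's inequalities show that $\hat\sigma^2/\sigma^2$ and $\hat\mu$ lie in $[1/8,8]$ with probability at least $0.99$.

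Declare row $j$ active if, for some triple,
$$\langle\hat M,\hat M'\rangle>c_1\,\hat\sigma^{2(2k+u)}\hat\mu^{\,e}q^{k+u/2}\lambda.$$
Choose $c_1$ small in terms of $c_0$ and $d$, and then choose $C_1$ large. By (8), (9) and Chebyshev's inequality, both error probabilities are at most $1/4$. ∎

### Proof of Theorem 4

Let $J=\{1,\dots,\lfloor p/2\rfloor\}$. We use a vector $f\in\mathbb R^N$ that depends only on the rows outside $J$ and satisfies
$$E(ff^{\mathrm T})=I_N,\qquad E\|f\|^4\le2N^2,\qquad N\ge\max(n^2,160).$$
For part 1, let $f$ be $\sqrt N$ times the indicator vector of $N$ equiprobable intervals for $X_{p,1}$, with $N$ as large as needed. For part 2, let $f$ list all entries of the rows outside $J$, so that $N\ge pq/2$. Random polynomials of extra coordinates are similarly used to imitate fresh randomness in arXiv:2612.08812, for a different problem.

Take $a$ from Proposition 1 with $10\psi$ in place of $\psi$, so that $\mathrm{tr}\,\mathrm{Cov}(a)\ge5\psi$. Let $\Gamma$ be a $(q+1)\times N$ matrix with independent $N(0,1/N)$ entries. For $j\in J$, consider the model
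$$Y=a(X_{j,\cdot}^{\mathrm T})^{\mathrm T}\Gamma f+\varepsilon.\tag{10}$$
Its link has degree at most $d$ in row $j$, and no other row of $J$ is active. In part 2 it has total degree at most $d+1$. Given $\Gamma$,
$$\psi_j=\frac{\mathrm{tr}\{\Gamma^{\mathrm T}\mathrm{Cov}(a)\Gamma\}}{1+\mathrm{tr}\{\Gamma^{\mathrm T}E(aa^{\mathrm T})\Gamma\}}.$$

For $H\succeq0$, the variable $\mathrm{tr}(\Gamma^{\mathrm T}H\Gamma)$ has mean $\mathrm{tr}H$ and variance at most $2(\mathrm{tr}H)^2/N$. By Chebyshev's inequality, the numerator is at least $5\psi/2$ and the denominator at most $5/2$ with probability at least $1-16/N$.

In part 1, as $N\to\infty$, the two moment ratios in (2) tend to
$$3E\{(1+\|a\|^2)^2\}/4\qquad\text{and}\qquad105E\{(1+\|a\|^2)^4\}/16.$$
These are less than $K$ and $K'$ when $\psi\le c$. So in both parts, with probability at least $0.9$ over $\Gamma$, model (10) is of the stated type and $j\in\mathcal S$.

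Let $\bar P_j$ be the distribution of the sample under (10), averaged over $\Gamma$. Define $\bar P_0$ in the same way, with $a$ replaced by a constant unit vector. Given the predictors, the response vector is centered normal under both distributions. Its covariances are
$$\Sigma_j=I+\big(a_i^{\mathrm T}a_{i'}\,f_i^{\mathrm T}f_{i'}/N\big)_{i,i'},\qquad\Sigma_0=I+\big(f_i^{\mathrm T}f_{i'}/N\big)_{i,i'},$$
where $a_i$ and $f_i$ are the values at observation $i$.

Both matrices dominate $I$. With $H=\Sigma_j-\Sigma_0$, the sum of the two directed Kullback–Leibler divergences between these normal distributions is $\tfrac12\mathrm{tr}(H\Sigma_0^{-1}H\Sigma_j^{-1})\le\tfrac12\|H\|^2$. Moreover, $E\{(\|a_i\|^2-1)^2\}=\eta(10\psi)^2$, and for $i\ne i'$,
$$E\{(a_i^{\mathrm T}a_{i'}-1)^2\}\le2,\qquad E\{(f_i^{\mathrm T}f_{i'})^2\}=N.$$
The $a_i$ are independent of the $f_i$, so
$$\mathrm{KL}(\bar P_j,\bar P_0)\le n\,\eta(10\psi)^2+n^2/N\le Cn(\psi^2/q)^d+1.\tag{11}$$

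Suppose that a selector satisfies (3) with probability at least $3/4$ under every model of the stated type. The events $\mathcal E_j=\{\hat{\mathcal A}\cap J=\{j\}\}$ then have $\bar P_j(\mathcal E_j)>1/2$. They are disjoint, so $\bar P_0(\mathcal E_j)\le1/|J|$ for some $j$. For that $j$, the data processing inequality gives
$$\mathrm{KL}(\bar P_j,\bar P_0)\ge\tfrac12\log|J|-\log2.$$
This contradicts (11) when $p\ge C$ and $n\le c(q/\psi^2)^d\log p$. ∎
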